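# A short proof of the Buică–Precup theorems on monotone Newton-type iterations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short, self-contained proof of the main result of Buică and Precup [3] on the equation $F(u)=0$. Here $F$ is a continuous mapping between ordered Banach spaces, the first of which has a regular cone, and an ordered pair of lower and upper solutions is given. The derivative in Newton's method is replaced by linear operators which have positive inverses, bound the increments of $F$ on one side, and depend monotonically on an order interval. The result says that the two resulting sequences converge monotonically to the extremal solutions between the starting points [3, Theorem 2.1]. They converge quadratically if these solutions coincide and the increments have an opposite bound satisfying a Lipschitz-type condition [3, Theorem 2.2].

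Monotone Newton iterations for convex operators were studied by Vandergraft [12] and by Ortega and Rheinboldt [7, 8]. Enclosure methods without derivatives can be found in Alefeld [1] and Schneider [10]. Buică and Precup also treated coincidence equations [4] and order continuous operators [5]. We know of no later simplification of the proofs in [3], and we compare our argument with those. It is simpler in three ways.

First, the order properties of the iterates are obtained in [3] from nine separate estimates, arranged in two inductions. Here they are read off one inequality, (6) below. It says that on the current interval $F$ lies between two parallel affine mappings whose zeros are the next two iterates.

Second, the rate is obtained in [3] by estimating the error of the lower sequence and comparing inverse operators. The upper sequence needs a further estimate, which is not written out there. We subtract the two iteration formulas instead, and one estimate then covers both sequences.

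Third, both theorems in [3] rely on Banach's bounded inverse theorem and on the normality of regular cones. We use neither. The limits are identified directly from the closedness of the cone, and the only norm bound needed follows in a few lines from the definition of regularity. This also removes the continuity assumption on the linear operator at the solution, made in [3, Theorem 2.2].

Several ingredients are classical. Inequality (6) is an operator form of the familiar picture of the Newton–Fourier method, and estimating the width of the enclosure is the usual way to treat that method for differentiable convex mappings [8, Section 13.3]. Lemma 2.2 uses the series argument known from the normality of regular cones (see [6] and [11, Theorem 2.8]) and from the automatic continuity of positive operators (see [9, Section 3]). Remark 1 uses the standard device of adding a linear operator to make a mapping increasing [2]. No result from these works is assumed.

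## 2 Main results

Lemma 2.1 constructs the iterates, Theorem 2.1 identifies their limits, and Theorem 2.2 gives the rate. These three statements carry the same numbers in [3]. Lemma 2.2 supplies the norm bound for Theorem 2.2. The two remarks are additions and are not needed for the proofs.

As usual, the positive cone of an ordered Banach space is closed and convex, and $0\le z\le 0$ implies $z=0$. The cone is *regular* if every order bounded monotone sequence converges in norm. We write $L(u,v)$ for the operator denoted by $-A(u,v)$ in [3].

**Lemma 2.1** *Let $F:X\to Z$ be a mapping between ordered linear spaces, and let $\alpha_0,\beta_0\in X$ satisfy*

$$\alpha_0\le\beta_0,\qquad F(\beta_0)\le 0\le F(\alpha_0). \tag{1}$$

*For $\alpha_0\le u\le v\le\beta_0$, let $L(u,v):X\to Z$ be a linear bijection with positive inverse. Suppose that*

$$F(u)-F(v)\le L(u,v)(v-u), \tag{2}$$

$$L(u,v)z\le L(\alpha,\beta)z \tag{3}$$

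*whenever $\alpha_0\le\alpha\le u\le v\le\beta\le\beta_0$ and $z\ge0$. Then, with $L_n=L(\alpha_n,\beta_n)$, the equations*

$$L_n(\alpha_{n+1}-\alpha_n)=F(\alpha_n),\qquad L_n(\beta_{n+1}-\beta_n)=F(\beta_n) \tag{4}$$

*determine unique sequences $(\alpha_n)$ and $(\beta_n)$. For all $n\ge0$,*

$$\alpha_n\le\alpha_{n+1}\le\beta_{n+1}\le\beta_n,\qquad F(\beta_n)\le0\le F(\alpha_n), \tag{5}$$

*and $[\alpha_n,\beta_n]$ contains every zero of $F$ in $[\alpha_0,\beta_0]$.*

**Proof.** Suppose that $\alpha_0\le\alpha_n\le\beta_n\le\beta_0$ and $F(\beta_n)\le0\le F(\alpha_n)$, as is the case for $n=0$. Since $L_n$ has a positive inverse, (4) determines $\alpha_{n+1}\ge\alpha_n$ and $\beta_{n+1}\le\beta_n$. For $x\in[\alpha_n,\beta_n]$, conditions (2) and (3), applied to the pairs $(\alpha_n,x)$ and $(x,\beta_n)$, give

$$F(\alpha_n)-L_n(x-\alpha_n)\le F(x)\le F(\beta_n)+L_n(\beta_n-x).$$

By (4), this is

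$$L_n(\alpha_{n+1}-x)\le F(x)\le L_n(\beta_{n+1}-x). \tag{6}$$

Applying $L_n^{-1}$, we get $\alpha_{n+1}\le x+L_n^{-1}F(x)\le\beta_{n+1}$. Hence $\alpha_{n+1}\le\beta_{n+1}$, and every zero of $F$ in $[\alpha_n,\beta_n]$ lies in $[\alpha_{n+1},\beta_{n+1}]$. Both new iterates now belong to $[\alpha_n,\beta_n]$, and substituting them for $x$ in (6) gives $F(\beta_{n+1})\le0\le F(\alpha_{n+1})$. This completes the induction. $\square$

**Theorem 2.1** *In the setting of Lemma 2.1, let $X$ and $Z$ be ordered Banach spaces, let the cone of $X$ be regular, and let $F$ and $L_0$ be continuous. Then $F$ has a least zero $u_*$ and a greatest zero $u^*$ in $[\alpha_0,\beta_0]$. The sequence $(\alpha_n)$ increases to $u_*$ and the sequence $(\beta_n)$ decreases to $u^*$, both converging in norm.*

**Proof.** By (5) and regularity, the two sequences have limits $u_*,u^*\in[\alpha_0,\beta_0]$. By Lemma 2.1, every zero of $F$ in $[\alpha_0,\beta_0]$ lies between these limits. From (3), (4) and (5),

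$$0\le F(\alpha_n)\le L_0(\alpha_{n+1}-\alpha_n),\qquad 0\le -F(\beta_n)\le L_0(\beta_n-\beta_{n+1}). \tag{7}$$

The cone of $Z$ is closed, so letting $n\to\infty$ gives $0\le F(u_*)\le0$ and $0\le-F(u^*)\le0$. $\square$

**Remark 1.** The continuity of $L_0$ can be omitted. By (2) and (3), $G=F+L_0$ is increasing on $[\alpha_0,\beta_0]$, and (7) gives $0\le F(\alpha_{j+1})\le G(\alpha_{j+1})-G(\alpha_j)$. Summing, we obtain

$$0\le F(\alpha_{n+1})+\dots+F(\alpha_{n+k})\le G(\beta_0)-G(\alpha_0).$$

Letting $n\to\infty$ yields $0\le F(u_*)\le k^{-1}\big(G(\beta_0)-G(\alpha_0)\big)$ for every $k\ge1$, so $F(u_*)=0$. In the same way, $0\le-F(\beta_{j+1})\le G(\beta_j)-G(\beta_{j+1})$ yields $F(u^*)=0$.

**Lemma 2.2** *Let $X$ and $Z$ be ordered Banach spaces, let the cone of $X$ be regular, and let $S:Z\to X$ be linear and positive. Then there is $K>0$ such that $\|x\|\le K\|y\|$ whenever $y\ge0$ and $0\le x\le Sy$.*

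**Proof.** Otherwise, after scaling, there are $y_k\ge0$ and $0\le x_k\le Sy_k$ with $\|x_k\|=1$ and $\|y_k\|\le2^{-k}$. The sum $y=\sum_k y_k$ exists, and it dominates its partial sums because the cone of $Z$ is closed. The partial sums of $\sum_k x_k$ therefore increase and are bounded above by $Sy$. By regularity they converge, which contradicts $\|x_k\|=1$. $\square$

**Theorem 2.2** *Add the following to the hypotheses of Theorem 2.1:*

*(i) $u_*=u^*$;*

*(ii) for $\alpha_0\le u\le v\le\beta_0$ there is a mapping $B(v,u):X\to Z$, not necessarily linear, with*

$$F(v)-F(u)\le B(v,u)(v-u); \tag{8}$$

*(iii) there are $c_1,c_2>0$ such that, for $\alpha_0\le\alpha\le w\le\beta\le\beta_0$ and $z\ge0$,*

$$\|B(w,\alpha)z+L(\alpha,\beta)z\|\le\big(c_1\|w-\alpha\|+c_2\|\beta-\alpha\|\big)\|z\|. \tag{9}$$

*Then the two sequences converge quadratically to $u^*$, in the following sense. There is $C>0$ such that the errors $p_n=u^*-\alpha_n$, $q_n=\beta_n-u^*$ and the width $d_n=\beta_n-\alpha_n$ tend to zero and satisfy, for all $n\ge0$,*

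$$\max\{\|p_{n+1}\|,\|q_{n+1}\|,\|d_{n+1}\|\}\le C\|d_n\|^2\le2C\big(\|p_n\|^2+\|q_n\|^2\big). \tag{10}$$

**Proof.** The three sequences tend to zero by Theorem 2.1 and (i). Put $L_*=L(u^*,u^*)$ and $y_n=B(\beta_n,\alpha_n)d_n+L_nd_n$. Since $\alpha_n\le u^*\le\beta_n$, relations (3), (4) and (8) give, in this order,

$$L_*d_{n+1}\le L_nd_{n+1}=F(\beta_n)-F(\alpha_n)+L_nd_n\le y_n.$$

The third expression is positive by (2), so $y_n\ge0$. The vectors $p_{n+1}$, $q_{n+1}$ and $d_{n+1}$ all lie in $[0,d_{n+1}]$, hence in $[0,L_*^{-1}y_n]$. By Lemma 2.2 with $S=L_*^{-1}$, and by (9) with $w=\beta=\beta_n$ and $\alpha=\alpha_n$, their norms are at most

$$K\|y_n\|\le K(c_1+c_2)\|d_n\|^2.$$

Since $d_n=p_n+q_n$, we obtain (10) with $C=K(c_1+c_2)$. $\square$

**Remark 2.** Estimate (10) contains the inequality $\|p_{n+1}\|\le a\|p_n\|^2+b\|q_n\|^2$ by which quadratic convergence is expressed in [3], together with its counterpart for $q_{n+1}$. The proof uses (9) only for $w=\beta$ and $z=\beta-\alpha$. It does not use the continuity of $L_*$, which is assumed in [3]. In view of Remark 1, both theorems therefore hold without assuming that any of the operators $L(u,v)$ is continuous.
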